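# Which Sparse Shift Penalties Give Consistent Ideal Points? A Characterization and a Sharp Trade-Off in the Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Seo, Lim, Lee and Park (2025) protect ideal point estimates from protest votes by giving every vote a shift parameter with an $\ell_0$ penalty. We determine how far their method can be improved by changing the penalty. We study the global posterior mode under any fixed even penalty that leaves correctly predicted votes unshifted and whose maximal loss per vote exceeds $2\log 2$. For legislatures with bounded linear predictors and informative bills, such a penalty gives consistent ideal points under sincere voting if and only if its loss belongs to an explicit one-parameter family. Apart from the ordinary probit loss, these losses are bounded, and we prove a finite-sample error bound for them under arbitrary protest votes in any fixed dimension. However, they shift every misclassified vote. For penalties that shift only surprising votes, we find the exact trade-off among the flagging threshold, the maximal loss and the distortion of ideal points in four-faction legislatures. We also construct the optimal penalties. The $\ell_0$ penalty has infinite distortion.

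## 1 Introduction

Ideal point models turn roll call votes into ideological positions (Clinton et al., 2004; Imai et al., 2016). They can be misled by extremists who oppose their own party in protest and are then scaled as moderates. Seo et al. (2025) address this problem with a shift parameter for each vote. An $\ell_0$ penalty keeps most shifts at zero, so one fit both estimates the ideal points and lists the protest votes. They study identifiability and find in simulations that $\ell_0$ outperforms $\ell_1$. This leaves open whether some other penalty would do better.

To see the difficulty, consider a sincere legislator who supports her party with probability 0.98. Her rare defections are the only evidence that her position is finite. A penalty that discounts surprising votes discards this evidence and pushes her outward, while moderates stay where they are. The estimated spectrum is then distorted, however many votes are observed.

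Shift penalties correspond to robust loss functions. This was developed by She and Owen (2011) for linear regression and by Lee et al. (2012) for classification; see also Tibshirani and Manning (2013). For binary data, tapering the deviance as in Pregibon (1982) is known to destroy Fisher consistency (Copas, 1988). Bianco and Yohai (1996) restore it with a correction term, which also changes the loss of correctly predicted observations. Our construction uses the relation between a margin loss and its link function, and the fact that half of a symmetric proper loss determines the other half (Buja et al., 2005; Reid and Williamson, 2010). Our lower bound uses the concave minimal risk curve of Savage (1971).

We show that a sparse penalty can be both robust and consistent for ideal points. It must push every legislator outward by the same factor, which the bill parameters then absorb. Within the class defined in Section 2, no other sparse penalty works. Uniform inflation requires shifting every misclassified vote, so a penalty that shifts only the surprising ones must distort. We compute the least possible distortion exactly. To our knowledge, the characterization and the trade-off are new.

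Section 2 defines the class of estimators. Section 3 constructs the consistent penalties and an algorithm for them. Section 4 states the characterization (Theorem 1) and the lower bound (Theorem 2). Section 5 gives an error bound in several dimensions with protest votes (Theorem 3), and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminary: The Robust BIRT Model with a General Penalty

Code the vote of legislator $i\le I$ on bill $j\le J$ as $s_{ij}=1$ for yea and $s_{ij}=-1$ for nay. In the robust Bayesian item response theory (BIRT) model, the votes are independent and
$$\Pr(s_{ij}=1)=\Phi(m_{ij}+\gamma_{ij}),\qquad m_{ij}=\alpha_j+\beta_j\theta_i .$$
Voting is *sincere* if all shifts $\gamma_{ij}$ vanish. Write
$$f=-\log\Phi,\qquad h=-f'=\phi/\Phi,\qquad \omega(x)=\Phi(x)/\Phi(-x),$$
so that $h(-x)=h(x)\omega(x)$.

A *penalty* is any even function $P:\mathbb R\to[0,\infty]$ with $P(0)=0$. It does not depend on $I$, $J$ or the data. Optimizing out a shift gives the *loss*
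$$L(x)=\inf_{\gamma}\{f(x+\gamma)+P(\gamma)\}.$$
This function is nonincreasing, and $0\le L\le f$. A vote with margin $x=s_{ij}m_{ij}$ is *flagged* if $L(x)<f(x)$, that is, if a zero shift is not optimal.

The estimator $\hat\vartheta$ is any measurable global minimizer, over $\vartheta=(\alpha,\beta,\theta)$, of
$$Q(\vartheta)=\sum_{i,j}L\big(s_{ij}m_{ij}(\vartheta)\big)+\Pi(\vartheta).$$
Here $\Pi\ge0$ is the quadratic term from fixed nondegenerate Gaussian priors on each $\theta_i$ and each $(\alpha_j,\beta_j)$. We write $m_{ij}$ for the true predictors and $\hat m_{ij}$ for the fitted ones.

We use the following terms.

- The *cap* of $P$ is $c=\sup L$, which may be infinite.
- $P$ is *sparse* if $L=f$ on $[0,\infty)$. It is *admissible* if it is sparse and $c>2\log2$.
- The *threshold* of a sparse penalty is $\sup\{t\ge0:L=f\text{ on }[-t,\infty)\}$. The penalty is *selective* if its threshold is positive.

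The condition on the cap excludes only losses that fit a coin-flipping legislator at least as well at infinity as at zero.

Seo et al. take $P(\gamma)=(\lambda^2/2)\,\mathbb I(\gamma\ne0)$, which gives $L=\min\{f,\lambda^2/2\}$. This penalty is admissible and selective when $\lambda>2\sqrt{\log2}\approx1.67$. Their default $\lambda=3$ has cap $4.5$ and threshold about $2.29$.

The cap measures resistance to protest votes. Define the *tolerance* of a sparse penalty by
$$\varepsilon^*=\frac{\log2}{\log2+c}.$$

**Proposition 1.** *Let $P$ be sparse, and consider bills with known parameters $\alpha_j=0$ and $\beta_j>0$. A legislator votes yea on all but a fraction $\varepsilon\in(0,1)$ of them. Let $q(\theta)$ be her average loss at position $\theta$. If $\varepsilon<\varepsilon^*$, then $\inf_{\theta>0}q<\inf_{\theta\le0}q$ for every choice of the $\beta_j$. If $\varepsilon>\varepsilon^*$, the reverse strict inequality holds for some choice.*

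Thus $\varepsilon^*$ is the fraction of protest votes beyond which a loyalist can be placed on the wrong side of the chamber. It is about $0.13$ for the default $\ell_0$ penalty. It is zero for $\ell_1$ and for the ordinary probit fit.

## 3 Proposed Method

### 3.1 Penalties That Inflate Uniformly

For $\kappa\ge1$, define
$$\psi_\kappa(z)=h(z),\qquad \psi_\kappa(-z)=h(z)\,\omega(z/\kappa)\qquad(z\ge0),$$
and let
$$L_\kappa(x)=\int_x^\infty\psi_\kappa(t)\,dt.$$
The case $\kappa=1$ is the probit loss $f$. For $\kappa>1$, put
$$g(z)=z+h^{-1}\big(\psi_\kappa(-z)\big)\quad(z\ge0),\qquad P_\kappa(\gamma)=\int_0^{|\gamma|}h\big(t-g^{-1}(t)\big)\,dt.$$

**Proposition 2.** *Let $\kappa>1$. Then $g$ is an increasing bijection of $[0,\infty)$, and $P_\kappa$ is an admissible penalty with loss $L_\kappa$. The optimal shift is $0$ at margins $x\ge0$ and $g(-x)>0$ at margins $x<0$. The cap*
$$c_\kappa=\log2+\int_0^\infty h(z)\,\omega(z/\kappa)\,dz$$
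*is continuous in $\kappa$ and decreases strictly from $\infty$ to $2\log2$. As $\kappa\downarrow1$, $c_\kappa\sim1/\{2(\kappa-1)\}$.*

The family therefore realizes every tolerance in $(0,1/3)$. A rough numerical integration, used in no proof, gives $c_{1.2}\approx4.5$. So $\kappa\approx1.2$ matches the tolerance of the default $\ell_0$ penalty.

### 3.2 Algorithm

Fitting does not require $P_\kappa$ or $g$. In the updates of Seo et al. for $\theta_i$ and $(\alpha_j,\beta_j)$, the data enter through the working response $y^*_{ij}-\gamma_{ij}$. Replace it by
$$m_{ij}+s_{ij}\,\psi_\kappa(s_{ij}m_{ij}),$$
evaluated at the current parameters.

To justify this, let $\gamma$ be the optimal shift at a margin $x_0$. Since $f''<1$,
$$L_\kappa(x)\le f(x+\gamma)+P_\kappa(\gamma)\le L_\kappa(x_0)-\psi_\kappa(x_0)(x-x_0)+\tfrac12(x-x_0)^2 .$$
The modified updates minimize the resulting upper bound on $Q$ block by block, so they never increase $Q$. We do not claim that they reach the global minimum.

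## 4 Theory

We first identify the penalties that give consistent ideal points (Section 4.1). We then bound the distortion of selective penalties (Section 4.2).

### 4.1 Characterization of Consistency

Call a legislature *$(M,b)$-regular*, for $M,b>0$, if its ideal points have mean 0 and variance 1, all $|m_{ij}|\le M$, and $J^{-1}\sum_j\beta_j^2\ge b^2$. The likelihood does not fix the location or scale of the ideal points, so we measure error by
$$\operatorname{err}=\inf_{A\text{ affine}}\frac1I\sum_i\min\{1,\|A(\hat\theta_i)-\theta_i\|^2\}.$$
A penalty is *consistent* if $\operatorname{err}\to0$ in probability along every sequence of sincere legislatures that are regular with common constants and satisfy
$$(I^{-1}+J^{-1})\log(IJ)\to0.\tag{1}$$

A small family of legislatures suffices to test consistency. Given $0<m_1<m_2$, the *four-faction legislature* has $I=J=4n$, identical bills with $\alpha_j=0$, and four sincere factions of equal size with predictors $\pm m_1$ and $\pm m_2$. The distance between the outer factions is $\rho=m_2/m_1$ times the distance between the inner factions.

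Let $\hat\rho$ be the corresponding ratio of differences between faction medians of the $\hat\theta_i$, with $\hat\rho=\infty$ if the denominator vanishes. It does not depend on how the estimates are normalized. The *distortion* $\Lambda(P)\in[1,\infty]$ is the infimum of all $\Lambda$ such that
$$\Pr\big(\Lambda^{-1}\le\hat\rho/\rho\le\Lambda\big)\to1\quad\text{as }n\to\infty,\text{ for all }0<m_1<m_2 .$$
The bill parameters are estimated jointly with the ideal points in all of these definitions.

Theorem 1 shows that the family of Section 3 is the only solution. Its proof is in Appendix A.3.

**Theorem 1.** *For an admissible penalty $P$, the following are equivalent.*

*(a) $P$ is consistent.*

*(b) $\Lambda(P)=1$.*

*(c) $L=L_\kappa$ for some $\kappa\ge1$.*

A consistent admissible penalty thus flags either no vote at all or every misclassified vote. In particular, the $\ell_0$ and $\ell_1$ penalties are inconsistent at every finite tuning value for which they are admissible. The first has a loss that is eventually constant and the second has a loss that grows linearly, whereas no $L_\kappa$ has either property.

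### 4.2 The Price of Selective Flagging

We now ask how much a penalty must distort if it leaves mildly surprising votes alone. For $\kappa>1$ and $\mu>0$, set
$$\delta=\int_0^\mu\{f(u)-f(\kappa u)\}\,d\omega(u)>0,\qquad \gamma_0=g(\kappa\mu),$$
and define
$$P_{\kappa,\mu}(\gamma)=\big\{\delta+P_\kappa(\max\{|\gamma|,\gamma_0\})\big\}\,\mathbb I(\gamma\ne0).$$
This is an $\ell_0$ penalty on $[-\gamma_0,\gamma_0]$, followed by a bounded increasing tail. Theorem 2 shows that it is optimal. Its proof is in Appendix A.4.

**Theorem 2.** *Fix $\kappa>1$ and $\tau>0$. There is a $\mu\in(\tau/\kappa,\tau)$ for which the following hold.*

*(a) $P_{\kappa,\mu}$ is admissible, with threshold $\tau$, distortion $\kappa$ and cap $c_\kappa+\delta>f(-\tau)$.*

*(b) Every admissible penalty with threshold at least $\tau$ and distortion at most $\kappa$ has cap at least $c_\kappa+\delta$.*

**Corollary 1.** *Let $0<\varepsilon<1/3$, and let $\kappa(\varepsilon)$ solve $c_\kappa=(\varepsilon^{-1}-1)\log2$. Among selective admissible penalties with tolerance at least $\varepsilon$, the infimum of the distortion is $\kappa(\varepsilon)$, and it is not attained. As $\varepsilon\downarrow0$,*
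$$\kappa(\varepsilon)=1+\frac{\varepsilon}{2\log2}\,\{1+o(1)\}.$$

At the tolerance of the default $\ell_0$ penalty, every selective admissible penalty therefore misstates some ratio of faction distances by a factor of roughly 1.2 or more. This happens without a single protest vote.

The $\ell_0$ penalty with threshold $\tau$ has cap exactly $f(-\tau)$, the smallest possible for that threshold. By Theorem 2, its distortion is infinite whenever it is admissible.

## 5 Multidimensional Extension

Now let $\theta_i,\beta_j\in\mathbb R^K$ and $m_{ij}=\alpha_j+\beta_j^\top\theta_i$. Regularity means that the ideal points have mean zero and identity covariance, that all $|m_{ij}|\le M$, and that the eigenvalues of $J^{-1}\sum_j\beta_j\beta_j^\top$ are at least $b^2$. The estimator and the error are defined as before.

Theorem 3 covers sampling noise and protest votes together. Its proof is in Appendix A.5.

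**Theorem 3.** *Fix $K\ge1$ and $\kappa>1$, and draw sincere votes from an $(M,b)$-regular legislature. With probability at least $1-(IJ)^{-1}$, the following holds for every $N$ and every way of reversing at most $N$ votes. The estimator with penalty $P_\kappa$, computed from the altered votes, satisfies*
$$\operatorname{err}\le C\left\{\frac N{IJ}+\Big(\frac1I+\frac1J\Big)\log(IJ)\right\},$$
*where $C$ depends only on $K,\kappa,M,b$ and the priors.*

By coupling, the theorem applies to the robust BIRT model with any $N$ nonzero shifts. The identifiability theorems of Seo et al. confine protests to fewer than half of the legislators and fewer than half of the bills. Here every legislator and every bill may be affected.

## 6 Conclusion

A sparse shift penalty can resist protest votes and still estimate ideal points consistently, and a one-line change to the existing algorithm gives a descent method for it. Among admissible penalties, this rules out shifting only the surprising votes. Theorem 2 gives the exact cost of insisting on that feature.

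These results suggest separating the two tasks. One can fit with $P_\kappa$ and afterwards report the votes whose fitted probability $\Phi(s_{ij}\hat m_{ij}/\kappa)$ is small.

Our results concern global optima and fixed penalties. They do not cover a $\lambda$ that grows with the sample size, although its tolerance would tend to zero. The distortion of $P_{\kappa,\mu}$ is bounded only for four-faction legislatures and could be larger with heterogeneous bills. We have not evaluated the new penalties on congressional data.

## Appendix A: Proofs

We use the facts that $-1<h'<0$ and $h''>0$ on $\mathbb R$ (Sampford, 1953). Hence $h$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and
$$k(x):=-(\log h)'(x)=x+h(x)$$
is positive and increasing. Also,
$$v(x):=(\log\omega)'(x)=h(x)+h(-x)=k(x)+k(-x)$$
is positive and increasing on $[0,\infty)$. The constant $C$ may change from line to line and never depends on $I$, $J$ or $N$.

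### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $\theta\le0$ we have $q(\theta)\ge(1-\varepsilon)\log2$, while $q(\theta)\to\varepsilon c$ as $\theta\to\infty$. This gives the first claim.

For the second, take $\beta_j=1$ on the yeas and $\beta_j=B^2$ on the nays, and let $B\to\infty$. Then $q(-1/B)\to(1-\varepsilon)\log2$. On $[0,1/B]$ we have $q\ge f(1/B)\to\log2$. On $[1/B,\infty)$ we have $q\ge\varepsilon L(-B)\to\varepsilon c$. Both limits exceed $(1-\varepsilon)\log 2$. ∎

*Proof of Proposition 2.* For $u\ge0$,
$$\psi_\kappa(-\kappa u)=\frac{\Phi(u)}{\Phi(\kappa u)}\,h(-u)\,e^{-(\kappa^2-1)u^2/2}=\{u+O(1)\}\,e^{-(\kappa^2-1)u^2/2}.$$
The $O(1)$ term is uniform in $u$ and $\kappa$, because $0<h(-u)-u\le k(0)$ and $u\Phi(-u)$ is bounded. Thus $\psi_\kappa$ is bounded and integrable, and it vanishes at $-\infty$. Integrating gives
$$c_\kappa=\frac{\kappa}{\kappa^2-1}+O\big((\kappa-1)^{-1/2}\big)\qquad(\kappa\downarrow1).$$
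The other claims about $c_\kappa$ follow from the monotonicity of $\omega$, dominated convergence, and $\int_0^\infty h=\log2$.

By definition, $h(g(z)-z)=h(z)\omega(z/\kappa)\le h(-z)$. So $g(0)=0$, $g\ge0$ and $g(z)\to\infty$. Logarithmic differentiation gives
$$k(g-z)\,g'=k(g-z)+k(z)-\kappa^{-1}v(z/\kappa)\ge v(z)-\kappa^{-1}v(z/\kappa)>0 .$$
Hence $g$ is an increasing bijection.

Negative shifts are never useful. For $\gamma>0$, the derivative of $f(x+\gamma)+P_\kappa(\gamma)$ in $\gamma$ is
$$h\big(\gamma-g^{-1}(\gamma)\big)-h(\gamma+x),\quad\text{which has the sign of }x+g^{-1}(\gamma).\tag{2}$$
This identifies the optimal shifts. At $x=-z\le0$, the minimum is $f(g(z)-z)+P_\kappa(g(z))$. It equals $\log2$ at $z=0$, and its derivative in $z$ is $h(g(z)-z)=\psi_\kappa(-z)$. So the loss is $L_\kappa$. ∎

### A.2 Auxiliary Lemmas

Let $P$ be admissible. For $B>0$, the function $\min\{L,B\}$ is the infimum of the functions $\min\{f(\cdot+\gamma)+P(\gamma),B\}$. Each of these is Lipschitz with constant $h(f^{-1}(B))$. Hence $\min\{L,B\}$ is Lipschitz and $L$ is continuous. Set $L(\infty)=0$ and $L(-\infty)=c$.

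A sincere vote with true predictor $m$ and fitted predictor $z$ has expected loss
$$r_m(z)=\Phi(-m)R_m(z),\qquad R_m(z)=L(-z)+\omega(m)L(z).$$
Let $\mathcal T(m)$ be the set of minimizers in $[-\infty,\infty]$. It is nonempty and compact, and $\mathcal T(-m)=-\mathcal T(m)$. Put
$$G(m)=\min R_m,\qquad e_m=r_m-\min r_m.$$

When $L=L_\kappa$ we write $R^\kappa_m$ and $G_\kappa$. Since $\psi_\kappa(-z)=\psi_\kappa(z)\omega(z/\kappa)$ for all real $z$,
$$(R^\kappa_m)'(z)=\psi_\kappa(z)\{\omega(z/\kappa)-\omega(m)\}.$$
So $\kappa m$ is the only stationary point and the unique minimizer of $R_m^\kappa$. As $\psi_\kappa$ and $\omega'$ are positive and continuous, the loss $L_\kappa$ satisfies
$$e_m(z)\ge a_0\min\{1,(z-\kappa m)^2\}\qquad(|m|\le M)\tag{3}$$
for some $a_0=a_0(\kappa,M)\in(0,1)$.

**Lemma 1.** *For $m>0$ we have $\mathcal T(m)\subset(0,\infty]$, and $\infty\notin\mathcal T(m)$ when $m$ is small. If $0<m<m'$, every element of $\mathcal T(m)$ is at most every element of $\mathcal T(m')$. Hence $\mathcal T(m)$ is a single point $T(m)$ for all but countably many $m>0$. Moreover $G\le c$, and*
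$$G(m')-G(m)=\int_m^{m'}f(T(u))\,d\omega(u)\qquad(0\le m<m').\tag{4}$$

*Proof.* For $z<0$ we have $L(z)\ge\log2>L(-z)$. Since $\omega(m)>1$, it follows that $R_m(-z)<R_m(z)$ whenever $R_m(z)$ is finite. Also $R_m(m)\le R^1_m(m)<R^1_m(0)=R_m(0)$. So all minimizers are positive.

Next, $R_m(\infty)=c$, which gives $G\le c$. For small $m$, this value exceeds $R_m(0)=(1+\omega(m))\log2$.

Let $z\in\mathcal T(m)$ and $z'\in\mathcal T(m')$. Adding the two optimality inequalities gives
$$\{\omega(m')-\omega(m)\}\{f(z')-f(z)\}\le0,$$
so $z\le z'$.

Finally, view $G$ as a function of $w=\omega(m)\ge1$. It is the infimum over $z\ge0$ of affine functions of $w$ with slopes $f(z)\in[0,\log2]$. It is therefore concave and Lipschitz, with derivative $f(T(m))$ almost everywhere. This gives (4). ∎

**A finite grid.** For any votes, $\Pi(\hat\vartheta)\le Q(0)\le CIJ$. Thus every coordinate of $\hat\vartheta$ is at most $C\sqrt{IJ}$ in absolute value. Rounding the coordinates to multiples of $(IJ)^{-2}$ changes each predictor by at most $C/(IJ)$. The rounded parameter lies in a deterministic set $\mathcal N$ with
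$$\log|\mathcal N|\le C(I+J)\log(IJ).\tag{5}$$
This holds in any fixed dimension $K$.

**Lemma 2.** *Consider sincere legislatures with $|m_{ij}|\le M$ that satisfy (1). Suppose that for each $\eta>0$ there are deterministic parameters $\bar\vartheta$ with uniformly bounded predictors $\bar m_{ij}$, with $\Pi(\bar\vartheta)=O(I+J)$, and with $e_{m_{ij}}(\bar m_{ij})\le\eta$ for all $i,j$. Then*
$$\frac1{IJ}\sum_{i,j}\min\{1,e_{m_{ij}}(\hat m_{ij})\}\to0\quad\text{in probability.}$$

*Proof.* Put $B=(1+\log2)/\Phi(-M)$, and let $r^B_m$ be the expected loss with $\min\{L,B\}$ in place of $L$. If the truncation is active at $z$ or at $-z$, then $r^B_m(z)\ge1+\log2\ge1+\min r_m$. So in all cases
$$r_m^B\ge\min r_m+\min\{1,e_m\}.$$

By Hoeffding's inequality, (1) and (5), the total truncated loss is within $o_p(IJ)$ of its mean, uniformly on $\mathcal N$. The truncated loss is Lipschitz, so rounding $\hat\vartheta$ costs at most $C$. Therefore
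$$\sum_{i,j}r^B_{m_{ij}}(\hat m_{ij})\le Q(\hat\vartheta)+o_p(IJ)\le Q(\bar\vartheta)+o_p(IJ)\le\sum_{i,j}\min r_{m_{ij}}+\eta IJ+o_p(IJ).$$
The last step is the law of large numbers for bounded independent variables. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *In the four-faction legislature, for $a=1,2$, let $U_a\subset(0,\infty]$ be a relatively open interval containing $\mathcal T(m_a)$. With probability tending to one, $\hat\rho=z_2/z_1$ for some finite $z_1\in U_1$ and $z_2\in U_2$. In particular, if both minimizers are unique and $T(m_1)<\infty$, then $\hat\rho\to T(m_2)/T(m_1)$ in probability.*

*Proof.* Take $\bar\alpha_j=0$ and $\bar\beta_j=1$, and let $\bar\theta_i$ be a finite $\eta$-minimizer of the expected loss of $i$'s faction. Then Lemma 2 applies.

By compactness, $e_{\pm m_a}$ is bounded away from zero outside $\pm U_a$. So only $o_p(IJ)$ fitted predictors lie outside their intervals. With probability tending to one, some bill therefore has more than half of each faction's fitted predictors in the proper interval.

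For that bill, the four faction medians lie in their intervals. Let $z_a\in U_a$ be half the difference between the medians of the factions at $m_a$ and $-m_a$. The fitted predictors of one bill are an affine function of the $\hat\theta_i$, and medians commute with affine maps. Hence $\hat\rho=z_2/z_1$. ∎

**Lemma 4.** *In an $(M,b)$-regular legislature of dimension $K$, let $d_{ij}=\min\{1,|\hat m_{ij}-\kappa m_{ij}|\}$ and $V=\sum_{i,j}d_{ij}^2$. Then $\operatorname{err}\le CV/(IJ)$.*

*Proof.* By the normalization, $\alpha_j^2+\|\beta_j\|^2=I^{-1}\sum_im_{ij}^2\le M^2$. Discard the bills with $\sum_id_{ij}^2>2M^2V/(b^2J)$. There are at most $b^2J/(2M^2)$ of them. So the sum of $\beta_j\beta_j^\top$ over the remaining bills has all eigenvalues at least $b^2J/2$.

For every unit vector $u$, some remaining bill thus has $|\beta_j^\top u|\ge b/\sqrt2$. Choose $K$ bills in turn, each time taking $u$ orthogonal to the slopes already chosen. The matrix $W$ with these slopes as rows has $|\det W|\ge(b/\sqrt2)^K$ and $\|W\|\le\sqrt KM$. Hence $\|W^{-1}\|\le C$.

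Let $S$ be the set of chosen bills, and define the affine map
$$A(t)=W^{-1}\big((\hat\alpha_j+\hat\beta_j^\top t)/\kappa-\alpha_j\big)_{j\in S}.$$
Then $A(\hat\theta_i)-\theta_i=W^{-1}(\hat m_{ij}/\kappa-m_{ij})_{j\in S}$, so
$$\min\{1,\|A(\hat\theta_i)-\theta_i\|^2\}\le C\sum_{j\in S}d_{ij}^2 .$$
Averaging over $i$ proves the lemma. ∎

### A.3 Proof of Theorem 1

*(a) implies (b).* Four-faction legislatures are regular and satisfy (1). If $\operatorname{err}\to0$ in probability, then after an affine map each faction median converges to the true position of the faction. Hence $\hat\rho\to\rho$.

*(b) implies (c).* By Lemmas 1 and 3, $T(m_2)/m_2=T(m_1)/m_1$ whenever $m_1<m_2$, both minimizers are unique, and $m_1$ is small. So there is a $\kappa\in(0,\infty)$ with $T(m)=\kappa m$ outside a countable set. By monotonicity, $\mathcal T(m)=\{\kappa m\}$ for every $m>0$.

It follows that $G(m)=L(-\kappa m)+\omega(m)f(\kappa m)$. Letting $m\downarrow0$ gives $G(0)=2\log2$. By (4) and integration by parts,
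$$L(-\kappa m)=2\log2+\int_0^mf(\kappa u)\,d\omega(u)-\omega(m)f(\kappa m)=\log2+\int_0^{\kappa m}h(z)\,\omega(z/\kappa)\,dz .$$
If $\kappa<1$, the right side exceeds $f(-\kappa m)$, which contradicts $L\le f$. So $\kappa\ge1$, and $L=L_\kappa$ on negative margins. On nonnegative margins both losses equal $f$.

*(c) implies (a).* The parameter $\bar\vartheta=(\kappa\alpha,\kappa\beta,\theta)$ has bounded predictors and zero excess loss. It also has $\Pi(\bar\vartheta)=O(I+J)$, because $\sum_i\theta_i^2=I$ and $\alpha_j^2+\beta_j^2\le M^2$. Lemma 2 and (3) give $V=o_p(IJ)$, and Lemma 4 completes the proof. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

By (4),
$$G_1(m)-G_\kappa(m)=\int_0^m\{f(u)-f(\kappa u)\}\,d\omega(u).$$
This difference is strictly increasing in $m$ and equals $\delta$ at $m=\mu$.

**Part (a).** First let $\mu>0$ be arbitrary. By (2), the loss of $P_{\kappa,\mu}$ is $\min\{f,\tilde L\}$, where
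$$\tilde L(x)=\begin{cases}\delta+L_\kappa(x),&x\le-\kappa\mu,\\ \delta+P_\kappa(\gamma_0)+f(x+\gamma_0),&x\ge-\kappa\mu.\end{cases}$$
We have $\tilde L\ge\delta+L_\kappa$ everywhere. Differentiating each piece shows that $\tilde L$ and $f-\tilde L$ are strictly decreasing.

The unique minimizers of $R^\kappa_\mu$ and $R^1_\mu$ are $\kappa\mu$ and $\mu$. Hence
$$\tilde L(-\mu)+\omega(\mu)f(\mu)\ge\delta+R_\mu^\kappa(\mu)>\delta+G_\kappa(\mu)=R^1_\mu(\mu),$$
$$\tilde L(-\kappa\mu)+\omega(\mu)f(\kappa\mu)=\delta+G_\kappa(\mu)=G_1(\mu)<R_\mu^1(\kappa\mu).$$
These say that $\tilde L(-\mu)>f(-\mu)$ and $\tilde L(-\kappa\mu)<f(-\kappa\mu)$. So the penalty is sparse, and its threshold is the unique $\tau\in(\mu,\kappa\mu)$ with
$$f(-\tau)-f(\gamma_0-\tau)=\delta+P_\kappa(\gamma_0).\tag{6}$$
The left side is strictly increasing in $\tau$, and both sides are continuous in $\mu$. So the root is continuous in $\mu$ and takes every positive value. Fix a $\mu$ that gives the prescribed $\tau$. The cap is
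$$\tilde L(-\infty)=c_\kappa+\delta>\tilde L(-\tau)=f(-\tau).$$

For $z>0$ we have $R_m(z)\ge\min\{R^1_m(z),\,\delta+R_m^\kappa(z)\}$. The right side is minimized only at $m$ if $m<\mu$, only at $\kappa m$ if $m>\mu$, and at these two points if $m=\mu$. Equality holds at those minimizers, so they form $\mathcal T(m)$. By Lemma 3, the distortion is at most $\kappa$. Taking $m_1<\mu<m_2$ shows that it equals $\kappa$.

**Part (b).** Let $P$ be admissible, with threshold at least $\tau$ and distortion at most $\kappa$.

*Step 1: every element of $\mathcal T(m)$ is at most $\kappa m$.* Take $m_1<m_2$ with unique minimizers and $m_1$ small. By Lemma 3,
$$\kappa^{-1}\le\frac{T(m_2)/m_2}{T(m_1)/m_1}\le\kappa .$$
So $T(m_2)$ is finite, and $T(m_1)\to0$ as $m_1\downarrow0$. On $(0,\tau)$ we have $R_{m_1}=R^1_{m_1}$, whose only stationary point is $m_1$. Hence $T(m_1)=m_1$ for small $m_1$, and therefore $T(m_2)\le\kappa m_2$. The monotonicity in Lemma 1 extends this bound to all $m>0$ and all minimizers.

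*Step 2: $G(\mu)\ge G_1(\mu)$.* Take $z\in\mathcal T(\mu)$. If $z\le\tau$, then $G(\mu)=R^1_\mu(z)\ge G_1(\mu)$. So assume $\tau<z\le\kappa\mu$.

Choose a minimizing sequence $\gamma_n\ge0$ in the definition of $L(-z)$. Along a subsequence, $\gamma_n\to\gamma\in[0,\infty]$ and $P(\gamma_n)\to p<\infty$. Then
$$L(x)\le f(x+\gamma)+p\quad\text{for all real }x,\text{ with equality at }x=-z.\tag{7}$$
On $t>0$, the smooth function $f(\gamma-t)+p+\omega(\mu)f(t)$ lies above $R_\mu(t)$ and touches it at the minimizer $z$. Its derivative must vanish there. This excludes $\gamma=\infty$ and gives $\gamma=y(z)$, where
$$y(t)=t+h^{-1}\big(\omega(\mu)h(t)\big).$$
The function $y$ is increasing, and $y(\kappa\mu)=\gamma_0$.

Taking $x=-\tau$ in (7) gives $p\ge f(-\tau)-f(\gamma-\tau)$. Therefore $G(\mu)\ge H(z)$, where
$$H(t)=f(-\tau)-f(y(t)-\tau)+f(y(t)-t)+\omega(\mu)f(t).$$
Using $h(y(t)-t)=\omega(\mu)h(t)$, we find
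$$H'(t)=y'(t)\{h(y(t)-\tau)-h(y(t)-t)\}\le0\qquad(t\ge\tau).$$
So $G(\mu)\ge H(\kappa\mu)$. By (6),
$$H(\kappa\mu)=\delta+P_\kappa(\gamma_0)+f(\gamma_0-\kappa\mu)+\omega(\mu)f(\kappa\mu)=\delta+G_\kappa(\mu)=G_1(\mu).$$

*Step 3: the cap.* For $m>\mu$, Lemma 1 and the first two steps give
$$c\ge G(m)\ge G_1(\mu)+\int_\mu^mf(\kappa u)\,d\omega(u)=\delta+G_\kappa(m)\ge\delta+L_\kappa(-\kappa m).$$
Letting $m\to\infty$ yields $c\ge c_\kappa+\delta$. ∎

*Proof of Corollary 1.* Tolerance at least $\varepsilon$ means $c\le c_{\kappa(\varepsilon)}$. Since $\delta>0$, Theorem 2(b) shows that a selective admissible penalty with such a cap has distortion greater than $\kappa(\varepsilon)$.

Conversely, let $\kappa>\kappa(\varepsilon)$, so that $c_\kappa<c_{\kappa(\varepsilon)}$. As $\tau\downarrow0$, we have $\mu\to0$ and $\delta\to0$. For small $\tau$, the penalty in Theorem 2(a) therefore has tolerance at least $\varepsilon$ and distortion $\kappa$. The expansion of $\kappa(\varepsilon)$ follows from Proposition 2. ∎

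### A.5 Proof of Theorem 3

Let $s^0_{ij}$ be the sincere votes. For $\vartheta\in\mathcal N$, define $d_{ij}(\vartheta)$ and $V(\vartheta)$ as in Lemma 4, with $m_{ij}(\vartheta)$ in place of $\hat m_{ij}$. Put
$$X_{ij}=L_\kappa\big(s^0_{ij}m_{ij}(\vartheta)\big)-L_\kappa\big(s^0_{ij}\kappa m_{ij}\big).$$
These variables are independent. By (3), $\mathbb EX_{ij}\ge a_0d_{ij}(\vartheta)^2$. Since $L_\kappa$ is bounded and Lipschitz, $|X_{ij}|\le C_1d_{ij}(\vartheta)$.

For $t>0$, Hoeffding's inequality gives
$$\Pr\Big(\sum_{i,j}X_{ij}\le\frac{a_0}2V(\vartheta)-t\Big)\le\exp\Big\{-\frac{(a_0V(\vartheta)/2+t)^2}{2C_1^2V(\vartheta)}\Big\}\le e^{-a_0t/C_1^2}.$$
If $V(\vartheta)=0$, the probability is zero. By (5) and a union bound, with probability at least $1-(IJ)^{-1}$,
$$\sum_{i,j}X_{ij}\ge\frac{a_0}2V(\vartheta)-C(I+J)\log(IJ)\qquad\text{for all }\vartheta\in\mathcal N.\tag{8}$$
This event depends only on the sincere votes.

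Now reverse any $N$ or fewer votes, and let $\vartheta\in\mathcal N$ be the rounding of the resulting estimator. Compare $Q(\hat\vartheta)$ with its value at $(\kappa\alpha,\kappa\beta,\theta)$, where $\Pi\le C(I+J)$. Each reversal changes the difference of the two losses by at most $2c_\kappa$, and rounding changes the total by at most $C$. Hence
$$\sum_{i,j}X_{ij}\le2c_\kappa N+C(I+J).$$
Together with (8), this gives $V(\vartheta)\le C\{N+(I+J)\log(IJ)\}$. Rounding changes $V$ by at most $C$, so Lemma 4 completes the proof. ∎
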